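# A SHORT PROOF OF THE MISE EXPANSION FOR TIKHONOV REGULARIZED INSTRUMENTAL VARIABLE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained derivation of the exact asymptotic Mean Integrated Square Error of the Sobolev-penalized instrumental variable estimator of Gagliardini and Scaillet. We assume identification, a smooth joint density with an envelope having more than two moments, inverse-variance weighting, and their rate conditions. No condition on eigenfunctions is needed. Without exogenous regressors we recover their formula unchanged. With exogenous regressors we correct two constants and keep the smoothing bias at finite bandwidth. We give a necessary and sufficient condition for replacing this bias by its leading Taylor term, as they do, and an example in which the replacement fails.

*Keywords and phrases:* Instrumental Variable, Tikhonov Regularization, Sobolev Penalty, Mean Integrated Square Error, Estimated Operator.

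*JEL classification:* C13, C14, C26. *AMS classification:* 62G08, 62G20.

## 1 Introduction

Nonparametric regression with endogenous regressors requires the inversion of a compact operator that is itself estimated. Newey and Powell (2003) obtain consistency. Hall and Horowitz (2005), Blundell, Chen and Kristensen (2007), and Darolles, Fan, Florens and Renault (2011) obtain rates of convergence. Gagliardini and Scaillet (GS, 2011a) go beyond rates. Their main result, Proposition 3, gives an asymptotic equivalent of the Mean Integrated Square Error (MISE) of a Tikhonov Regularized (TiR) estimator with a Sobolev penalty.

The proof in GS describes the Sobolev adjoint through a partial differential equation, and isolates a remainder made of differences of random resolvents. It controls this remainder and the variance under conditions on the eigenfunctions of the operator. The lemmas are proved in a separate report (Gagliardini and Scaillet, 2011b), where they rest on two further families of lemmas. We know of no other proof.

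This paper gives a complete proof from two observations. First, subtracting two normal equations yields an exact identity for the remainder, valid for every sample. Second, the function that weights the observations in the linear term varies slowly on the scale of the bandwidth, so the whole variance can be computed at once. We use no differential equation, no expansion of a resolvent, no uniform convergence of kernel estimators, and no regularity of eigenfunctions. Beyond textbook analysis, the only tool is Rosenthal's inequality for real random variables.

We keep the estimator and the rate conditions of GS, in all dimensions and for all Sobolev and kernel orders. Our regularity conditions follow from theirs. Some weakening is necessary, because their list cannot be satisfied as printed. Without exogenous regressors our conclusion is theirs. With exogenous regressors it differs in two constants and in a Taylor remainder. We determine exactly when that remainder can be dropped, and show that it cannot always be.

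Our leading terms are those of GS, Equation (13). The identity for the remainder is the Tikhonov form of a classical device in least squares perturbation theory (see Wedin, 1973). Piecewise polynomial approximation combined with scaling is standard in finite element analysis (Brenner and Scott, 2008, Chapter 4). Among other works with an inexact operator, Tautenhahn (2008) and Babii and Florens (2017) give upper bounds on the error. Spokoiny (2025) gives two-sided risk bounds, on an event of high probability, for an estimator that treats the operator as a parameter.

Section 2 defines the estimator, Section 3 states the expansion, and Section 4 gives the example. The regularity conditions and all proofs are in the Appendices. References to GS concern the version of August 2011.

## 2 The Tikhonov Regularized (TiR) estimator

Let $S_1,\dots,S_T$ be i.i.d. copies of $(W,Z)$, with density $f$, where $W=(Y,X_2)$ and $Z=(Z_1,X_1)$. The endogenous regressor $X_2$ takes values in $\mathcal X_2=[0,1]^p$, the instrument $Z_1$ in $\mathbb R^q$, and the exogenous regressor $X_1$ in $\mathbb R^k$. We fix a point $x_1$ throughout. We write $w=(y,x_2)$, and $z=(z_1,x_1)$ for $z_1\in\mathcal Z_1=[0,1]^q$. We set $f_{X_1}:=\int_{\mathcal Z_1}f_Z(z)\,dz_1$.

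Let $L=L^2(\mathcal X_2)$, with norm $\|\cdot\|$. Let $H=H^l(\mathcal X_2)$ be the Sobolev space of order $l\ge0$, so that $\|\cdot\|\le\|\cdot\|_H$. Functions on $\mathcal X_2$ are extended by zero.

**Assumption 1:** *The parameter $\varphi_0$ is the only element of $H$ such that*

$$E[Y-\varphi_0(X_2)\mid Z=z]=0,\qquad z_1\in\mathcal Z_1. \tag{1}$$

**Assumption 2:** *The weight is $\Omega_0(z_1)=V[Y-\varphi_0(X_2)\mid Z=z]^{-1}$, and it is bounded away from $0$ and $\infty$ on $\mathcal Z_1$.*

Let $F=L^2(\mathcal Z_1,\Pi)$, where $d\Pi=\Omega_0f_Z\,dz_1/f_{X_1}$. Define $A:L\to F$ by $A\varphi(z_1)=\int\varphi(x_2)f_{X_2|Z}(x_2|z)\,dx_2$. For an operator from $L$ to $F$, a star denotes the adjoint of its restriction to $H$. Under the conditions of Appendix 1, $A$ is Hilbert–Schmidt. Hence $A^*A$ has eigenvalues $\nu_1\ge\nu_2\ge\dots>0$, with eigenfunctions $\phi_j$ forming an orthonormal basis of $H$.

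Let $K$ be a kernel of order $m\ge2$, with argument $t=(t_1,t_2,t_3)\in\mathbb R^{1+p}\times\mathbb R^q\times\mathbb R^k$. We use the bandwidth $h$ for $(W,Z_1)$ and $g$ for $X_1$; these are $h_T$ and $h_{x_1,T}$ in GS. With $Dt=(ht_1,ht_2,gt_3)$, let

$$\hat f(s)=\frac1{T\det D}\sum_{i=1}^TK\big(D^{-1}(S_i-s)\big).$$

Denote its marginals by $\hat f_{X_2,Z}$ and $\hat f_Z$. Denominators are trimmed as in GS: we put $\hat f_\tau=\max\{\hat f_Z,\tau\}$ with $\tau\asymp1/\log T$, and $\hat f_{X_1}=\int_{\mathcal Z_1}\hat f_\tau(z)\,dz_1$. Let $\hat\Omega$ be an estimator of $\Omega_0$.

**Definition 1:** *The TiR estimator $\hat\varphi$ minimizes over $\varphi\in H$ the criterion*

$$\int_{\mathcal Z_1}\hat\Omega(z_1)\left(\frac{\int(y-\varphi(x_2))\hat f(w,z)\,dw}{\hat f_\tau(z)}\right)^2\frac{\hat f_\tau(z)}{\hat f_{X_1}}\,dz_1+\lambda\|\varphi\|_H^2. \tag{2}$$

The tuning parameters $h\asymp T^{-\eta}$, $g\asymp T^{-\eta_1}$ and $\lambda\asymp T^{-\gamma}$ obey Conditions (16)–(18) of GS:

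$$\begin{gathered}\eta,\eta_1,\gamma>0,\qquad\gamma+k\eta_1+(p+q)\eta<1,\\ \gamma<\min\Big\{m\eta,\ m\eta_1,\ \tfrac12\big(1-k\eta_1-\eta\max\{p,q\}\big)\Big\}.\end{gathered} \tag{3}$$

GS count only the observations with $Z$ in the unit cube, and rescale densities accordingly. Their formula treats this count as nonrandom, so we identify it with its mean. The product $Tf_{X_1}$ is then the same in both conventions.

## 3 Mean Integrated Square Error

Put $R=(\lambda+A^*A)^{-1}$. Let $K_1(t_3)=\int K(t)\,dt_1dt_2$ and $\omega^2=\int K_1^2$. The variance term is

$$V_T=\frac{\omega^2\,\Sigma}{Tg^kf_{X_1}},\qquad\Sigma=\sum_{j=1}^\infty\frac{\nu_j}{(\lambda+\nu_j)^2}\|\phi_j\|^2. \tag{4}$$

Let $u(w)=y-\varphi_0(x_2)$ and $\mu(z')=\int u(w)f(w,z')\,dw$. Smoothing in $X_1$ biases the conditional moment by $g^m\Xi_g$. The function $\Xi_g$ and its limit as $g\to0$ are

$$\Xi_g(z_1)=\frac{\int K_1(t_3)\,\mu(z_1,x_1+gt_3)\,dt_3}{g^mf_Z(z)},\qquad\Xi(z_1)=\sum_{|\alpha|=m}\frac{\int t_3^\alpha K_1(t_3)\,dt_3}{\alpha!}\,\frac{\nabla^\alpha_{x_1}\mu(z)}{f_Z(z)}. \tag{5}$$

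Adding the regularization bias $-\lambda R\varphi_0=RA^*A\varphi_0-\varphi_0$ gives the bias terms

$$\tilde b_T=\|g^mRA^*\Xi_g-\lambda R\varphi_0\|,\qquad b_T=\|g^mRA^*\Xi-\lambda R\varphi_0\|. \tag{6}$$

Finally, let

$$r_T=\frac1\lambda\left(\frac1{Tg^kh^{p+q}}+h^{2m}+g^{2m}\right)+\frac{hg^{m-1}+h^m}{\sqrt\lambda}. \tag{7}$$

Condition (20) of GS reads $r_T=o(b_T)$. When $k=0$, we set $g^k=\omega=1$ and $\Xi_g=\Xi=0$, and delete all other terms involving $g$ or $\eta_1$.

**Proposition 1:** *Let Assumptions 1–2, Conditions C.1–C.4 of Appendix 1, and (3) hold.*

(i) *We have*

$$\big(E\|\hat\varphi-\varphi_0\|^2\big)^{1/2}=(V_T+\tilde b_T^2)^{1/2}(1+o(1))+O(r_T). \tag{8}$$

*In particular, $E\|\hat\varphi-\varphi_0\|^2=(V_T+\tilde b_T^2)(1+o(1))$ if $r_T=o(\tilde b_T)$.*

(ii) *Suppose that $r_T=o(b_T)$. Then*

$$E\|\hat\varphi-\varphi_0\|^2=(V_T+b_T^2)(1+o(1)) \tag{9}$$

*if and only if $(\tilde b_T-b_T)^2=o(V_T+b_T^2)$. Each of the following is sufficient:*

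- (a) $k=0$;
- (b) $g=O(h)$;
- (c) $g^{2m}/\lambda=O(V_T+b_T^2)$;
- (d) *$g^2=O(h)$, and the derivatives of $\mu$ of order $m$ are Lipschitz near $\mathcal Z_1\times\{x_1\}$.*

**Proof:** See Appendix 2.

Formula (9) is the expansion in Proposition 3 of GS. Case (a) gives their Equation (23), and $l=0$ covers the $L^2$ penalty. Three comments complete the comparison.

(i) *Hypotheses.* We do not use their source condition, their Assumption 3, or any part of their Assumption B.8 on eigenfunctions. Appendix 1 shows that B.4 and B.8 (iv) each conflict with their other assumptions. The printed proposition is therefore true in a vacuous sense. Our proof makes no use of this, and Section 4 shows that our hypotheses can be met.

(ii) *Constants.* GS print $f_{X_1}$ in the numerator of the variance. Lemma A.5 places it in the denominator, as in ordinary kernel regression. They also print $1/m!$ in $\Xi$, where Taylor's formula gives the kernel moments in (5).

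(iii) *Taylor remainder.* GS state (9) without the condition on $\tilde b_T-b_T$. Although $\Xi_g\to\Xi$, the operators $RA^*$ are not bounded uniformly in $\lambda$ and may amplify the difference. The next section shows that this can happen.

## 4 An example

**Proposition 2:** *There is a model with $p=q=k=l=1$ and $m=2$ that satisfies all hypotheses of Proposition 1, including $r_T=o(b_T)$, and in which*

$$\limsup_{T\to\infty}\frac{E\|\hat\varphi-\varphi_0\|^2}{V_T+b_T^2}>1.$$

**Proof:** See Appendix 3.

The construction is a gliding hump argument. Small oscillating perturbations of the structural function accumulate at $x_1$. They leave $\Xi$ unchanged, but the kernel picks them up and the inversion magnifies them. Thus (8) is the general form of the expansion.

## Appendix 1: List of regularity conditions

**C.1:** *The density $f$ is of class $C^m$ on $\mathbb R^{1+p+q+k}$, and $\inf_{z_1\in\mathcal Z_1}f_Z(z)>0$.*

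**C.2:** *There are $\kappa>2$, a compact neighbourhood $\mathcal N$ of $\mathcal Z_1\times\{x_1\}$, and a function $Q$ with $\int(1+|y|^\kappa)Q(y)\,dy<\infty$, such that $|\nabla^\alpha f(y,x_2,z')|\le Q(y)$ for $|\alpha|\le m$, $z'\in\mathcal N$ and all $(y,x_2)$. Moreover, $\int|\varphi_0|^\kappa<\infty$.*

**C.3:** *The kernel $K$ is bounded and compactly supported, with $\int K=1$ and $\int t^\alpha K(t)\,dt=0$ for $0<|\alpha|<m$.*

**C.4:** *The function $\hat\Omega$ is nonnegative and a.s. bounded. For every $N$,*

$$\sup_{z_1\in\mathcal Z_1}\big(E|\hat\Omega(z_1)-\Omega_0(z_1)|^N\big)^{1/N}=O\big((Tg^kh^q)^{-1/2}+h^m+g^m\big).$$

Since $f$ vanishes for $x_2\notin\mathcal X_2$, Condition C.2 gives

$$\sup_{|a|\le1,\ z'\in\mathcal N}\int|u(w-a)|^r\,|\nabla^\alpha f(w,z')|\,dw<\infty,\qquad0\le r\le\kappa,\quad|\alpha|\le m. \tag{10}$$

By dominated convergence, $f_Z$, $f_{X_2,Z}$ and $\mu$ have bounded continuous derivatives up to order $m$ for $z'\in\mathcal N$. The rest of this appendix compares our conditions with those of GS and is not used in the proofs.

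*The conditions of GS imply ours.* Our Assumptions 1–2 are contained in their Assumptions 1, 5 and B.6. Conditions C.1, C.3 and C.4 are contained in B.1, B.2 and B.7.

For C.2, let $\bar f(s)$ be the sum over $|\alpha|\le m$ of the suprema of $|\nabla^\alpha f|$ on a ball of fixed radius around $s$. Their B.4 requires $\int\bar f^2/f\,dw\,dz_1<\infty$ at $x_1$. For $\mathcal N$ small enough, each $(y,x_2,z')$ with $x_2\in\mathcal X_2$ and $z'\in\mathcal N$ lies in the ball around $(y,\bar x_2,\bar z_1,x_1)$ for a set of $(\bar x_2,\bar z_1)\in\mathcal X_2\times\mathcal Z_1$ of measure bounded below. We may therefore take $Q(y)=C\int_{\mathcal X_2\times\mathcal Z_1}\bar f\,dx_2dz_1$ on the support of $Y$, and $Q=0$ elsewhere. Then

$$\int(1+|y|^\kappa)Q\,dy\le C\Big(\int\bar f^2/f\,dw\,dz_1\Big)^{1/2}\Big(\int(1+|y|^\kappa)^2f\,dw\,dz_1\Big)^{1/2}.$$

This is finite for some $\kappa\in(2,4]$ by B.3 (ii), and B.5 gives $\int|\varphi_0|^\kappa<\infty$.

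*Two conditions of GS cannot be retained.* The functions $\psi_j=A\phi_j/\sqrt{\nu_j}$ are orthonormal in $F$. Their B.8 (iv) bounds, uniformly in $j$, the conditional second moment of $\nabla_{z_1}(\Omega_0\psi_ju)$. This moment equals $\int|\nabla(\Omega_0\psi_j)|^2\Omega_0^{-1}f_Z\,dz_1/f_{X_1}$. By Rellich's theorem, bounded subsets of $H^1(\mathcal Z_1)$ are relatively compact in $L^2(\mathcal Z_1)$. So $(\psi_j)$ would have a convergent subsequence, which is impossible.

As for B.4, take a line parallel to an $x_2$-axis on which $f$ is not identically zero. At an endpoint of an interval where $f>0$, the density vanishes at least linearly, while $\bar f$ is locally bounded below. The integral of $\bar f^2/f$ diverges on every such line.

## Appendix 2: Proof of Proposition 1

We bound the remainder deterministically in A.2.1, compute the bias in A.2.2, take moments in A.2.3, compute the variance in A.2.4, and conclude in A.2.5. Throughout, $T$ is large and constants do not depend on $T$. Put

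$$\varepsilon=(Tg^kh^{\max\{p,q\}})^{-1/2}+h^m+g^m,\qquad\delta=(Tg^kh^{p+q})^{-1/2}+h^m+g^m.$$

Then $\varepsilon\le\delta$ and $\delta^2/\lambda=O(r_T)$. Condition (3) gives

$$\varepsilon=o(\lambda),\qquad\delta=o(\sqrt\lambda),\qquad\varepsilon=o(\tau). \tag{11}$$

### A.2.1 An identity for the remainder

We collect the estimated weight and denominators in one function $\theta\ge0$, and define

$$\theta^2=\frac{\hat\Omega}{\Omega_0}\cdot\frac{f_Z}{\hat f_\tau}\cdot\frac{f_{X_1}}{\hat f_{X_1}},\qquad v=\frac1{f_Z}\int u\hat f\,dw,\qquad B\varphi=\frac\theta{f_Z}\int\varphi\hat f_{X_2,Z}\,dx_2.$$

At $\varphi=\varphi_0+e$, Criterion (2) equals $\|\theta v-Be\|_F^2+\lambda\|\varphi_0+e\|_H^2$. Since $B$ is a.s. bounded, the minimizer exists and is unique. The error $e=\hat\varphi-\varphi_0$ and its linear approximation $e_0$ are determined by

$$(\lambda+B^*B)e=B^*(\theta v)-\lambda\varphi_0,\qquad(\lambda+A^*A)e_0=A^*v-\lambda\varphi_0. \tag{12}$$

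Write $\zeta=Ev$, $\xi=v-\zeta$ and $\beta=R(A^*\zeta-\lambda\varphi_0)$, so that $e_0=\beta+RA^*\xi$. Let $\Delta=B-A$, and let $\|\Delta\|$ be its norm from $L$ to $F$.

**Lemma A.1:** *Almost surely,*

$$\|e-e_0\|_H\le\frac{\|(\theta-1)v\|_F}{\sqrt\lambda}+\frac{\|\Delta\|\,(\|\zeta\|_F+2\|\xi\|_F)}\lambda+\frac{\|\Delta\|\,\|\beta\|}{\sqrt\lambda}+\frac{\|\Delta^*A\beta\|_H}\lambda.$$

**Proof:** The second equation in (12) reads $\lambda(\varphi_0+e_0)=A^*(v-Ae_0)$. Substituting this in the first gives

$$\begin{aligned}(\lambda+B^*B)(e-e_0)&=B^*(\theta v-Be_0)-A^*(v-Ae_0)\\&=B^*\big[(\theta-1)v-\Delta e_0\big]+\Delta^*(v-Ae_0).\end{aligned} \tag{13}$$

By the spectral theorem, for any bounded $B:H\to F$, the operators

$$(\lambda+B^*B)^{-1},\qquad(\lambda+B^*B)^{-1}B^*,\qquad I-B(\lambda+B^*B)^{-1}B^*$$

have norms at most $1/\lambda$, $1/\sqrt\lambda$ and $1$. Applied to $A$, this gives $\|e_0\|\le\|\beta\|+\|\xi\|_F/\sqrt\lambda$. It also shows that

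$$v-Ae_0=-A\beta+\zeta+(I-ARA^*)\xi$$

is within $\|\zeta\|_F+\|\xi\|_F$ of $-A\beta$. Now apply $(\lambda+B^*B)^{-1}$ to (13) and insert these two bounds. ∎

The bound involves the $L^2$ norm of $\beta$ and not its Sobolev norm. In the last term, $\Delta^*$ acts on a single nonrandom function. These two features make scalar moment bounds sufficient.

### A.2.2 The bias

**Lemma A.2:** *Uniformly on $\mathcal Z_1$, we have $\Xi_g\to\Xi$ and $\zeta=g^m\Xi_g+O(hg^{m-1}+h^m)$. Consequently $\zeta=O(\varepsilon)$ and $\|\beta\|=\tilde b_T+O(r_T)$.*

**Proof:** By (1), $\mu(z)=0$. The first claim then follows from Taylor's formula, C.3, and the uniform continuity of the derivatives of $\mu$ on $\mathcal N$.

Let $s=(w,z)$ and $D_\sigma t=(\sigma ht_1,\sigma ht_2,gt_3)$. Since $E\hat f(s)=\int K(t)f(s+D_1t)\,dt$,

$$\begin{aligned}f_Z\,(\zeta-g^m\Xi_g)&=\int u(w)\int K(t)\big[f(s+D_1t)-f(s+D_0t)\big]\,dt\,dw\\&=h\int_0^1\!\int u(w)\int K(t)\,(t_1,t_2)\cdot\nabla_{w,z_1}f(s+D_\sigma t)\,dt\,dw\,d\sigma.\end{aligned}$$

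Expand the gradient at $s$ to degree $m-2$, with integral remainder. The polynomial part produces monomials in $t$ of degrees $1$ to $m-1$, which $K$ annihilates. By (10), the remainder contributes $O(h(h+g)^{m-1})=O(hg^{m-1}+h^m)$.

The last claims follow from $hg^{m-1}\le h^m+g^m$ and $\|RA^*\|\le1/\sqrt\lambda$. ∎

### A.2.3 Control of the remainder

We write $X=O_N(a)$ if $(E|X|^N)^{1/N}=O(a)$, uniformly in any arguments $x_2\in\mathcal X_2$ and $z_1\in\mathcal Z_1$. We write $X=O_*(a)$ if this holds for every $N$. By Jensen's inequality, such bounds with $N\ge2$ pass to $L^2$ norms in these arguments. By Hölder's inequality, $O_*(a)O_*(a')=O_*(aa')$ and $O_*(a)O_\kappa(a')=O_2(aa')$.

Rosenthal's (1970) inequality states that, for independent centred real variables and real $N\ge2$,

$$E\Big|\sum_iX_i\Big|^N\le C_N\Big\{\Big(\sum_iEX_i^2\Big)^{N/2}+\sum_iE|X_i|^N\Big\}.$$

Hence, for the average $\bar X$ of $T$ i.i.d. copies of $X$, and $M\le T$,

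$$E|X|^r=O(M^{r-1})\ \text{ for }r=2,N\quad\Longrightarrow\quad\bar X-EX=O_N\big(\sqrt{M/T}\big). \tag{14}$$

**Lemma A.3:** $\big(E\|e-e_0\|_H^2\big)^{1/2}=O(\delta^2/\lambda)+o(\|\beta\|)$.

**Proof:** *Densities.* Let $\psi$ be nonrandom with $|\psi|\le1$. The statistics $\hat f_Z$, $\hat f_{X_2,Z}$ and $\int_{\mathcal Z_1}\psi\hat f_{X_2,Z}\,dz_1$ are averages of terms that are $O(M)$ and are nonzero with probability $O(1/M)$. The respective values of $1/M$ are $g^kh^q$, $g^kh^{p+q}$ and $g^kh^p$. Their biases are $O(h^m+g^m)$ by Taylor's formula. So (14) gives, uniformly in $\psi$,

$$\hat f_Z-f_Z=O_*(\varepsilon),\qquad\hat f_{X_2,Z}-f_{X_2,Z}=O_*(\delta),\qquad\int_{\mathcal Z_1}\psi\,(\hat f_{X_2,Z}-f_{X_2,Z})\,dz_1=O_*(\varepsilon). \tag{15}$$

*The residual.* With $1/M=g^kh^q$, the statistic $f_Zv$ is the average of the terms

$$M\int u(W_i-ht_1)\,K\Big(t_1,\frac{Z_{1i}-z_1}h,\frac{X_{1i}-x_1}g\Big)\,dt_1.$$

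They vanish unless $Z_i$ lies in a box of volume $O(1/M)$. By Jensen's inequality and (10), their absolute moments of order $r=2,\kappa$ are $O(M^{r-1})$. By (14) and Lemma A.2, both $\xi$ and $v$ are $O_\kappa(\varepsilon)$.

*The weight.* Once $\tau\le\inf f_Z$, trimming can only reduce the error of $\hat f_Z$. Thus $\hat f_\tau-f_Z$ and $\hat f_{X_1}-f_{X_1}$ are $O_*(\varepsilon)$. Both estimators are at least $\tau$, and for $x\ge\tau$ and $x_0>0$,

$$\Big|\frac{x_0}x-1\Big|\le\frac{|x-x_0|}{x_0}+\frac{(x-x_0)^2}{x_0\tau}.$$

By (11) and C.4, each factor of $\theta^2$ is $1+O_*(\varepsilon)$. Hence $|\theta-1|\le|\theta^2-1|=O_*(\varepsilon)$.

*The operator.* The integral kernel of $\Delta$ is

$$\big[(\theta-1)\hat f_{X_2,Z}+(\hat f_{X_2,Z}-f_{X_2,Z})\big]/f_Z,$$

and its first part is $O_*(\varepsilon)$. Bounding $\|\Delta\|$ by the Hilbert–Schmidt norm gives $\|\Delta\|=O_*(\delta)$.

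Since $\|\cdot\|\le\|\cdot\|_H$, the norm $\|\Delta^*A\beta\|_H$ is at most the $L$ norm of the integral of this kernel against $A\beta\,d\Pi$. The density of $\Pi$ is bounded, and $\sup|A\beta|\le C\|\beta\|$ because $f_{X_2|Z}$ is bounded. The last bound in (15) therefore gives $\|\Delta^*A\beta\|_H=O_*(\varepsilon\|\beta\|)$.

The four terms in Lemma A.1 are thus

$$O_2(\varepsilon^2/\sqrt\lambda),\qquad O_2(\delta\varepsilon/\lambda),\qquad O_2(\delta\|\beta\|/\sqrt\lambda),\qquad O_2(\varepsilon\|\beta\|/\lambda).$$

The first two are $O_2(\delta^2/\lambda)$. The last two have root mean square $o(\|\beta\|)$ by (11). ∎

### A.2.4 The variance

Let $J^*:L\to H$ be the adjoint of the inclusion of $H$ in $L$, and put $G(z_1)=RJ^*f_{X_2|Z}(\cdot|z)$. Then $RA^*\psi=\int G\psi\,d\Pi$. We compute the squared Hilbert–Schmidt norm of $RA^*:F\to L$ in two ways. The functions $\psi_j=A\phi_j/\sqrt{\nu_j}$ are orthonormal, $A^*$ vanishes on their orthogonal complement, and $RA^*\psi_j=\sqrt{\nu_j}\,\phi_j/(\lambda+\nu_j)$. Therefore

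$$\Sigma=\int\|G\|^2\,d\Pi=O(\lambda^{-2}). \tag{16}$$

The first term of the series (4) shows that $\Sigma$ stays bounded away from zero. Let $\Gamma=\Omega_0G/f_{X_1}$ on $\mathcal Z_1$, and $\Gamma=0$ elsewhere. For $L$-valued functions, $\|\cdot\|_2$ denotes the $L^2$ norm with respect to Lebesgue measure. Thus $\|\Gamma\|_2^2\asymp\Sigma$.

We also use the map

$$\rho(a,z')=u(\cdot-a)\sqrt{f(\cdot,z')}\in L^2(dw),\qquad|a|\le1,\quad z'\in\mathcal N.$$

It is continuous in $z'$ by dominated convergence. It is continuous in $a$, uniformly in $z'$, because $f\le Q(y)1_{\mathcal X_2}(x_2)$ and translation of $\varphi_0$ is continuous in $L^2(\mathbb R^p)$. So $\rho$ is bounded and uniformly continuous. In particular, $\Omega_0=f_Z(z)/\int\rho(0,z)^2dw$ is uniformly continuous on $\mathcal Z_1$.

**Lemma A.4:** *Uniformly for $t_2$ in bounded sets, $\|\Gamma(\cdot-ht_2)-\Gamma\|_2=o(\sqrt\Sigma)$.*

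**Proof:** Since $h^m=o(\lambda)$, we can partition $\mathcal Z_1$ into cubes $I$ of side $\ell$, with $h/\ell\to0$ and $\ell^m/\lambda\to0$. In the definition of $\Gamma$ on $I$, replace $\Omega_0$ by its value at the centre, and $f_{X_2|Z}$ by its Taylor polynomial in $z_1$ of degree $m-1$. Call the result $P_I$, extend it by zero outside $I$, and put $P=\sum_IP_I$. Since $RJ^*$ has norm at most $1/\lambda$,

$$\|\Gamma-P\|_2\le o(1)\|\Gamma\|_2+C\ell^m/\lambda=o(\sqrt\Sigma).$$

It remains to prove the claim for $P$. Real polynomials of degree less than $m$ on the unit cube, extended by zero, form a finite-dimensional subspace of $L^2(\mathbb R^q)$. On this subspace, translation by $a$ minus the identity has a norm $c(a)$ that tends to zero with $a$. By scaling, and by summing over coordinates in an orthonormal basis of $L$,

$$\|P_I(\cdot-a)-P_I\|_2\le c(a/\ell)\|P_I\|_2.$$

Each point belongs to at most one cube and at most one translated cube. Hence

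$$\|P(\cdot-ht_2)-P\|_2^2\le2\,c(ht_2/\ell)^2\sum_I\|P_I\|_2^2=o(\Sigma).\qquad∎$$

**Lemma A.5:** $E\|RA^*\xi\|^2=V_T(1+o(1))$.

**Proof:** We have $RA^*v=\int\Gamma(z_1)u(w)\hat f(w,z)\,dw\,dz_1=T^{-1}\sum_i\Theta(S_i)$, where

$$\Theta(w,z_1,x_1+gt_3)=g^{-k}\int K(t)\,u(w-ht_1)\,\Gamma(z_1-ht_2)\,dt_1dt_2.$$

Define

$$\Psi_t(w,z_1)=u(w-ht_1)\sqrt{f(w,z_1,x_1+gt_3)}\;\Gamma(z_1-ht_2).$$

Since $\rho$ is bounded and uniformly continuous, Lemma A.4 gives, uniformly on the support of $K$,

$$\|\Psi_t-\Psi_0\|_2\le C\|\Gamma(\cdot-ht_2)-\Gamma\|_2+o(1)\|\Gamma\|_2=o(\sqrt\Sigma).$$

By Assumption 2 and (16), $\|\Psi_0\|_2^2=\int_{\mathcal Z_1}f_Z\Omega_0^{-1}\|\Gamma\|^2dz_1=\Sigma/f_{X_1}$. Therefore

$$g^kE\|\Theta(S_1)\|^2=\int\Big\|\int K(t)\Psi_t\,dt_1dt_2\Big\|_2^2\,dt_3=\frac{\omega^2\Sigma}{f_{X_1}}+o(\Sigma).$$

Also $\|E\Theta(S_1)\|^2=\|RA^*\zeta\|^2\le\Sigma\|\zeta\|_F^2=o(\Sigma)$. The claim follows, because independence gives $E\|RA^*\xi\|^2=T^{-1}\big(E\|\Theta(S_1)\|^2-\|E\Theta(S_1)\|^2\big)$. ∎

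### A.2.5 MISE (end of the proof)

(i) Since $\xi$ is centred, Lemma A.5 gives $E\|e_0\|^2=V_T(1+o(1))+\|\beta\|^2$. By Minkowski's inequality and Lemma A.3,

$$(E\|e\|^2)^{1/2}=(V_T+\|\beta\|^2)^{1/2}(1+o(1))+O(r_T).$$

Lemma A.2 lets us replace $\|\beta\|$ by $\tilde b_T$. This proves (8).

(ii) Let $M_T=V_T+b_T^2$. Since $r_T=o(\sqrt{M_T})$, Equation (8) shows that (9) is equivalent to $\tilde b_T^2-b_T^2=o(M_T)$. With $d_T=|\tilde b_T-b_T|$ we have

$$d_T^2\le|\tilde b_T^2-b_T^2|\le d_T^2+2d_T\sqrt{M_T}.$$

So (9) is equivalent to $d_T^2=o(M_T)$.

In case (a), $d_T=0$. Otherwise $d_T\le g^m\|\Xi_g-\Xi\|_F/\sqrt\lambda=o(g^m/\sqrt\lambda)$. This settles (c). It also settles (b), where $g^m/\sqrt\lambda=O(r_T)$. In case (d), Taylor's formula gives $\Xi_g-\Xi=O(g)$, so $d_T=O(g^{m+1}/\sqrt\lambda)=O(r_T)$. ∎

## Appendix 3: Proof of Proposition 2

*The design.* Take $x_1=1/2$, $\lambda=g=T^{-1/10}$, $h=g^2$ and $\hat\Omega=1$. Then (3) holds. Let $K$ be a product of Epanechnikov kernels on $[-1,1]$, and put $c_2=\int t^2K_1(t)\,dt>0$. Let $Z$ have a smooth, compactly supported density that is a positive constant near $[0,1]^2$. Let $f_{X_2|Z}$ be proportional to $n(x_2)e^{x_2z_1}$, where $n\ge0$ is smooth on $\mathbb R$ and positive exactly on $(0,1)$. Then $A$ is injective, by uniqueness of Laplace transforms, and $A1=1$. We define $A^*$ with $\Omega_0=1$. The operators $RA^*A$ are contractions of $H$, and converge strongly to the identity as $\lambda\to0$.

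Let $\chi_j(x_2)=\sqrt2\cos(\pi jx_2)$ for $j\ge1$. Put $g_0=1$, and choose sample sizes $T_j$ growing so fast that $g_j=T_j^{-1/10}$ satisfies

$$g_j\le g_{j-1}/2,\qquad g_j^2\|\chi_j\|_H\le2^{-j}g_{j-1}^2,\qquad\|(g_j+A^*A)^{-1}A^*A\chi_j-\chi_j\|_H\le1/j.$$

Let $a$ be a smooth function supported in $(1/2,1)$ with $\int aK_1=1$. Define

$$\varphi(x_1+t,x_2)=t^2+\sum_{j\ge1}g_j^2\,a(t/g_j)\,\chi_j(x_2),\qquad Y=E[\varphi(X_1,X_2)\mid Z]+U,$$

where $U$ is standard Gaussian and independent of $(X_2,Z)$. At $x_1$ we then have $\varphi_0=0$ and $\Omega_0=1$.

*The hypotheses.* The regression function is

$$E[Y\mid Z=(z_1,x_1+t)]=t^2+\sum_jg_j^2\,a(t/g_j)\,A\chi_j(z_1).$$

Since $\chi_j\to0$ weakly in $L$, the functions $A\chi_j$ and their derivatives tend to zero locally uniformly. The terms of the series thus have disjoint supports and $C^2$ norms tending to zero on compact sets. So the series converges in $C^2$, and its second derivative in $t$ vanishes at $t=0$. Conditions C.1 and C.2 follow, with a Gaussian envelope $Q$. Assumptions 1–2, C.3 and C.4 hold by construction.

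*The two biases.* We get $\Xi=c_2A1$, hence $b_T^2\sim c_2^2g^4$. By (7) and (16), $r_T=O(g^{5/2})=o(b_T)$ and $V_T=O(g^7)$.

At $T=T_j$, the terms of index less than $j$ lie outside the kernel window. Therefore

$$\Xi_g=A(c_2+\chi_j+\varrho_j),\qquad\|\varrho_j\|_H\le\sup|a|\sum_{i>j}(g_i/g_j)^2\|\chi_i\|_H=O(2^{-j}).$$

It follows that $RA^*\Xi_g=c_2+\chi_j+o(1)$ in $L$. Since $\chi_j$ has unit norm and is orthogonal to constants, $\tilde b_T^2\sim(c_2^2+1)g^4$ along $(T_j)$. By (8), the ratio in Proposition 2 tends to $1+c_2^{-2}>1$ along this sequence. ∎
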